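# Density Level Sets under Hausdorff Loss: Second-Order Asymptotics and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the accuracy of the Gaussian approximation to the Hausdorff loss of a plug-in density level set. For smooth kernels, including the Gaussian kernel, the Kolmogorov error is of order $1/(nh^d)$ in every dimension $d\neq2$, and of order $1/(nh^3)$ when $d=2$. We prove matching lower bounds. The exponent of $nh^d$ is $1/8$ in the original bound of Chen, Genovese and Wasserman, and the optimal high-dimensional central limit theorem gives at best $1/2$.

*Keywords:* level sets, Hausdorff distance, Gaussian approximation, Edgeworth expansion, kernel density estimation

## 1 Introduction

Contours of a density estimate are used to define clusters and to flag outliers. The simplest description of their error is a band of constant width, and the width required is a Hausdorff distance. This paper concerns the distribution of
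$$H_n=\sqrt{nh^d}\;\mathsf{Haus}(\hat D_h,D_h),$$
where $\hat D_h$ is a level set of the kernel density estimator and $D_h$ is the corresponding level set of its expectation.

Chen, Genovese and Wasserman (2017, Theorem 3), henceforth CGW, approximate $H_n$ by the supremum of a Gaussian process on $D_h$. Their stated Kolmogorov error is $O((\log^7n/(nh^d))^{1/8})$. Their proof first linearizes the Hausdorff distance and then applies a Gaussian approximation. Up to logarithms, the first step costs $(nh^{d+2})^{-1/2}$, and the best general theorem now available for the second costs $(nh^d)^{-1/2}$. We show that the true error is smaller than both. Our contributions are the following.

1. We express $\{H_n\le t\}$ exactly through the values of the estimator on two surfaces parallel to $D_h$ (Lemma 1).
2. We show that replacing the estimation error by a Gaussian field changes the law of $H_n$ by only $1/(nh^d)$, up to logarithms (Theorem 2).
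3. We show that the Gaussian supremum has the same accuracy when $d\ne2$, and accuracy $1/(nh^3)$ when $d=2$ (Theorem 3).
4. We prove that both rates in Theorem 3 are sharp up to logarithms. In the plane the lower bound holds for every admissible density (Theorem 5).

At the usual bandwidth $h\asymp n^{-1/(d+4)}$ the bounds compare as follows, with logarithms omitted.

| Result | General bound | At $h\asymp n^{-1/(d+4)}$ |
|---|---|---|
| CGW, as stated | $(nh^d)^{-1/8}$ | $h^{1/2}$ |
| Their argument with the optimal central limit theorem | $(nh^{d+2})^{-1/2}$ | $h$ |
| Theorem 3, $d=2$ (sharp) | $(nh^3)^{-1}$ | $h^3$ |
| Theorem 3, $d\ne2$ (sharp) | $(nh^d)^{-1}$ | $h^4$ |

These rates require a smoother kernel than CGW assume. For compactly supported $C^3$ kernels we obtain $(nh^d)^{-1/2}$ (Proposition 4).

*Related Work.* Confidence regions for level sets are studied by Mammen and Polonik (2013), Cheng and Chen (2019) and Qiao and Polonik (2019). At the bandwidth above, the last paper obtains coverage error $O(h\log^{3/2}n)$ for bootstrap regions based on vertical variation. We know of no earlier second-order result or lower bound for the law of the Hausdorff loss when $d\geq 2$.

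CGW rely on the Gaussian approximation of Chernozhukov, Chetverikov and Kato (2014). Root-$n$ bounds over rectangles with arbitrary covariance were recently proved by Lopes and Masini (2026) and Chernozhukov, Chetverikov, Kato and Koike (2026); see also arXiv:2612.19649. Chernozhukov et al. (2026) show that their bound is sharp even for symmetric summands, so a faster rate must use more structure. Edgeworth expansions for high-dimensional maxima appear in Koike (2024), Song and Feng (2026) and arXiv:2612.50355. We do not use them.

Several ideas in our proofs are borrowed. The cancellation of skewness in two-sided problems is classical; for kernel estimators see Hall (1992, 1993) and Calonico, Cattaneo and Farrell (2018). Lemma 6(ii) uses the disjoint normal regions of Nazarov (2003), which Fang, Koike, Liu and Zhao (2023) extended to faces of codimension two and three. Lemma 9 is a form of the splitting method, as in Bally and Caramellino (2016). Lemma 10 starts from the identity of Bergström (1951).

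*Outline.* Section 2 defines the objects of study. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 discusses what remains open. All proofs are in Section 6.

## 2 Technical Background

### 2.1 Level Sets

Let $X_1,\dots,X_n$ be independent with density $p$ on $\mathbb R^d$, and fix $\lambda>0$. Put
$$\hat p_h(x)=\frac1{nh^d}\sum_{m=1}^nK\Big(\frac{x-X_m}{h}\Big),\qquad p_h=\mathbb E\hat p_h,\qquad \hat D_h=\{\hat p_h=\lambda\},\qquad D_h=\{p_h=\lambda\}.$$
We write $\sigma=(nh^d)^{-1/2}$ and $\hat p_h=p_h+\sigma W$.

### 2.2 Two Gaussian Approximations

Let $Z$ be the smooth centered Gaussian field with the covariance of $W$. Define
$$H_n^G=\sigma^{-1}\,\mathsf{Haus}\big(\{p_h+\sigma Z=\lambda\},D_h\big),\qquad M_h=\sup_{s\in D_h}\frac{|Z(s)|}{\|\nabla p_h(s)\|}.$$
The first variable retains the nonlinearity of the level set. The second is the supremum used by CGW, with the covariance centered (see Remark 1).

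### 2.3 Geometric Concepts

Let $A\oplus r$ be the closed $r$-neighborhood of $A$. Then $\mathsf{Haus}(A,B)$ is the infimum of those $r$ for which $A\subset B\oplus r$ and $B\subset A\oplus r$.

Let $\varrho$ be the signed distance to $D_h$, positive where $p_h>\lambda$. In a thin enough tube around a compact $C^3$ hypersurface, the signed distance is $C^3$, its gradient is constant along normal lines, and the nearest-point projection is unique and $2$-Lipschitz (Federer, 1959, Theorem 4.8; Gilbarg and Trudinger, 2001, Lemma 14.16).

## 3 Asymptotic Theory

Write $\mathsf{Kol}(A,B)=\sup_t|\mathbb P(A\le t)-\mathbb P(B\le t)|$. The symbol $\tilde O(x_n)$ means $O(x_n\log^Cn)$ for some constant $C$.

**Assumptions.**

**(G)** The density $p$ is uniformly continuous and $D=\{p=\lambda\}$ is nonempty. Near $D$, $p$ is $C^3$ with nonvanishing gradient. We also allow a density that depends on $n$ and converges to such a density, uniformly on $\mathbb R^d$ and in $C^3$ near $D$.

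**(K)** The kernel is a probability density. For some $c>0$ and every multi-index $\alpha$, $|K^{(\alpha)}(z)|\le C_\alpha e^{-c\|z\|^c}$. Its Fourier transform satisfies $|\hat K(\omega)|\le Ce^{-c\|\omega\|^c}$.

**(H)** $nh^{d+2}/\log n\to\infty$, and $h\log^mn\to0$ for every $m$.

The Gaussian kernel satisfies (K), as does the compactly supported kernel proportional to $\exp(-1/(1-\|z\|^2))$. The first condition in (H) is that of CGW. The second excludes only bandwidths that decrease logarithmically.

By (G), there are $\delta_0,g_0>0$ with the following properties for large $n$. On $\{|\varrho|<3\delta_0\}$, the functions $p,p_h,\varrho$ are bounded in $C^3$, $p\ge\lambda/2$, and $\nabla\varrho\cdot\nabla p_h\ge g_0$. Outside $U=\{|\varrho|<\delta_0\}$ we have $|p_h-\lambda|\ge g_0$. Let $V$ be $\nabla\varrho$ times a smooth cutoff that equals one on $\{|\varrho|<2\delta_0\}$ and is supported in $\{|\varrho|<3\delta_0\}$.

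**Lemma 1 (Parallel Surfaces).** *Let $q$ be a $C^1$ function with $\sup|q-p_h|<g_0$ and $\sup_U\|\nabla(q-p_h)\|<g_0$. For $0\le r<\delta_0$, we have $\mathsf{Haus}(\{q=\lambda\},D_h)\le r$ if and only if*
$$q(s-rV(s))\le\lambda\le q(s+rV(s))\qquad\text{for all }s\in D_h .$$

So $\{H_n\le t\}$ is an orthant event for $W$, and no linearization is needed.

**Theorem 2 (Gaussian Level Set).** *Under (G), (K) and (H), in every dimension,*
$$\mathsf{Kol}(H_n,H_n^G)=\tilde O\Big(\frac1{nh^d}\Big).$$

**Theorem 3 (Gaussian Supremum).** *Under (G), (K) and (H),*
$$\mathsf{Kol}(H_n,M_h)=\begin{cases}\tilde O\big(1/(nh^d)\big),&d\ne2,\\ \tilde O\big(1/(nh^3)\big),&d=2.\end{cases}$$

Here is why the plane is exceptional. The two surfaces of Lemma 1 lie at distance $r\approx\sigma$ from $D_h$. Since $Z$ is locally stationary, moving them back to $D_h$ changes the covariances within each surface by about $r$. Exchanging the surfaces reverses the sign of this change, and also that of the skewness of $W$. Both effects are therefore of second order.

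Covariances between the two surfaces change by the larger amount $(r/h)^2$. This matters only if the largest inward and outward displacements occur within about $h$ of each other, which has probability about $h^{d-1}$ when $d\ge2$. The resulting term $r^2h^{d-3}$ exceeds $r^2$ only for $d=2$.

**Proposition 4.** *Assume (G) and (H), and let $K$ be any compactly supported $C^3$ probability density. Then $\mathsf{Kol}(H_n,M_h)=\tilde O((nh^d)^{-1/2})$.*

*Remark 1.* CGW write the covariance of their Gaussian process as an uncentered second moment. This adds $h^dp_h(x)p_h(x')$ to the covariance of $Z$. By Lemma 8(a), Theorem 3 holds for that version with an extra term $\tilde O(h^d)$. Some such term is unavoidable. When $d=1$, the set $D_h$ is finite and the uncentered covariance matrix is diagonal up to a negligible error. At a diagonal matrix, the probability of a symmetric box has zero derivative in the off-diagonal entries and negative derivative in the variances. The two versions then differ by exact order $h$.

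## 4 Lower Bounds

**Theorem 5 (Sharpness).** *Assume (K) and (H), and let $K$ be a nonincreasing function of $\|z\|$.*

*(a) For every $d$ there are a level $\lambda$ and two sequences of densities satisfying (G) such that, for each large $n$, one of the two gives*
$$\mathsf{Kol}(H_n,M_h)\ge \frac{c}{nh^d\log n}.$$

*(b) Let $d=2$ and let $p$ be any density satisfying (G). At the median $t$ of $M_h$, for large $n$,*
$$\mathbb P(H_n\le t)-\mathbb P(M_h\le t)\ge\frac1{nh^3\log^Cn}.$$

Thus in the plane $H_n^G$ is more accurate than $M_h$ by a factor of at least about $1/h$, whatever the density.

## 5 Discussion

Theorems 3 and 5 identify the powers of $n$ and $h$ in the Gaussian approximation of the Hausdorff loss. In particular, let $r$ be $\sigma$ times the $(1-\alpha)$-quantile of $M_h$. Then $D_h\subset\hat D_h\oplus r$ and $\hat D_h\subset D_h\oplus r$ hold together with probability $1-\alpha$, up to the error in Theorem 3.

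Estimating that quantile, for example by the bootstrap, introduces a separate error that we have not studied. We have not determined the best powers of $\log n$. We also do not know whether three derivatives of the kernel suffice for Theorem 3.

## 6 Proofs

Throughout, $n$ is large, $L=\log n$, and $c,C$ are positive constants that may change. A quantity is *negligible* if it is $O(n^{-m})$ for every $m$. Negligible terms are omitted from equalities and inequalities.

By (H), $\sigma\le n^{-1/(d+2)}\le h$, and both $\exp(-ch^{-c})$ and $\exp(-cnh^{d+2})$ are negligible. Fix $R=L^{C_0}$ with $C_0\ge2$ so large that $K$, its derivatives and $\hat K$ are negligible, pointwise and in $L^1$, outside the ball of radius $R/2$.

**Proof of Lemma 1.** Outside $U$, $q-\lambda$ is nonzero and has the sign of $p_h-\lambda$. For $s\in D_h$, the function $v\mapsto q(s+vV(s))$ is strictly increasing on $[-\delta_0,\delta_0]$. It therefore equals $\lambda$ at exactly one point $v(s)$.

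The point $s+v(s)V(s)$ is at distance $|v(s)|$ from $D_h$, and $s$ is within $|v(s)|$ of $\{q=\lambda\}$. So the Hausdorff distance is $\sup_s|v(s)|$, and the claim follows from monotonicity. ∎

### 6.1 Reduction to a Finite Orthant

Outside a negligible event, Lemma 1 applies to $p_h+\sigma W$ and to $p_h+\sigma Z$. Indeed, for $m>\max(d,2)$, the Sobolev and Rosenthal inequalities give
$$\mathbb E\sup|W|^m\le Ch^{-d}\int\mathbb E\big(|W|^m+\|h\nabla W\|^m\big)\le Ch^{-d},$$
and likewise for $Z$. Markov's inequality with $m$ large gives the first hypothesis. Bernstein's inequality on a polynomial grid bounds the failure probability of the second by $n^C\exp(-cnh^{d+2})$. For $Z$ use the Dudley and Borell inequalities, which also give $\sup_Uh\|\nabla Z\|\le L$ outside a negligible event.

Fix $t\in[t_0,L]$, where $t_0=1$ if $d\ge2$ and $t_0=1/n$ if $d=1$. Put $r=\sigma t\le Lh$. Let $S$ be a maximal $n^{-4}$-separated subset of $D_h$. Let $I=S\times\{\pm1\}$, with elements $i=(s_i,e_i)$ and with *sides* $I^\pm=S\times\{\pm 1\}$ given by the sign of $e_i$. For $\tau\in[-1,1]$ define
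$$x_i=s_i+e_i\tau rV(s_i),\qquad a_i=t\int_0^1V(s_i)\cdot\nabla p_h\big(s_i+ve_i\tau rV(s_i)\big)\,dv .$$
Then $a_i\asymp t$. At $\tau=1$, $a_i=e_i(p_h(x_i)-\lambda)/\sigma$. At $\tau=0$, $a_i=t\|\nabla p_h(s_i)\|$.

For a function $g$ write $[g]=(-e_ig(x_i))_{i\in I}$, and put $k_y=[K((\cdot-y)/h)]$. Let $\xi$ be an independent standard normal vector in $\mathbb R^I$, and let $\kappa=n^{-10}$. Define
$$Y=[Z]+\kappa\xi,\qquad f(x)=\mathbb P(\kappa\xi+x\le a),\qquad F(x)=\mathbb P(Y+x\le a),\qquad\Psi(\tau)=F(0).$$
Let $\Sigma$ be the covariance of $Y$; its diagonal entries are of order one. All these objects depend on $\tau$ and $t$, and all bounds below are uniform in both.

Outside a negligible event, passing to the grid and adding the noise move each constraint by $O(n^{-3})$. Lemma 1 therefore gives, at $\tau=1$,
$$\mathbb Ef([W]+n^{-2}\mathbf 1)\le\mathbb P(H_n\le t)\le\mathbb Ef([W]-n^{-2}\mathbf 1).\tag{1}$$
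With $Z$ in place of $W$, the same holds for $H_n^G$ at $\tau=1$ and for $M_h$ at $\tau=0$. Lemma 6(ii) below, applied to singletons, shows that $F$ is $\tilde O(1)$-Lipschitz in the maximum norm. Hence
$$\mathbb P(H_n^G\le t)=\Psi(1)+\tilde O(n^{-2}),\qquad\mathbb P(M_h\le t)=\Psi(0)+\tilde O(n^{-2}).\tag{2}$$

### 6.2 Derivatives of Gaussian Orthant Probabilities

Call a centered Gaussian vector in $\mathbb R^I$ *admissible* if its covariance satisfies $\Sigma\succeq\kappa^2\mathrm{Id}$ and $\Sigma_{ii}\le C$. In Lemma 6 and Lemma 8(a), $Y$ is any admissible vector and $a\in\mathbb R^I$ is arbitrary.

Put $\|v\|_\Sigma^2=v^\top\Sigma^{-1}v$ and $\partial_v=\sum_iv_i\partial_i$. Since $|I|\le n^C$, a vector with negligible entries has negligible norm, and each partial derivative of $F$ of fixed order is $O(n^C)$. Derivatives are evaluated at $x=0$ unless stated otherwise.

All sets $J\subset I$ below have bounded size. Define
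$$\mu_J=(-1)^{|J|}\prod_{j\in J}\partial_j\,F .$$
This is the integral of the density $\varphi$ of $Y$ over the face $\{x\le a,\ x_J=a_J\}$. It is nonnegative and at most the density of $Y_J$ at $a_J$. So for every nonzero $\beta\in\mathbb R^J$,
$$\mu_J\le\kappa^{-|J|}\exp\Big(-\frac{(\beta^\top a_J)^2}{2\operatorname{Var}(\beta^\top Y_J)}\Big).\tag{3}$$

**Lemma 6 (Faces).**

*(i) $|\partial_{v_1}\cdots\partial_{v_q}\mu_J|\le CL^q\prod_m\|v_m\|_\Sigma\,(\mu_J+\varepsilon_n)$, where $\varepsilon_n$ is negligible.*

*(ii) For any collection $\mathcal J$ of sets of bounded size,*
$$\sum_{J\in\mathcal J}\det(\Sigma_J)\,\mu_J\le L^C\,\mathbb P\big(Y\le a+L^{-1}\mathbf 1,\ \text{and }Y_J\ge a_J-L^{-1}\mathbf 1\text{ for some }J\in\mathcal J\big).$$

**Proof.** (i) Take the $v_m$ of unit norm and put $z_m=v_m^\top\Sigma^{-1}x$. Then $|\partial_{v_1}\cdots\partial_{v_q}\varphi|\le C(1+\sum_m|z_m|^q)\varphi$. Also
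$$|z|^q\le L^q\{1+e^{-L^2}(e^{Lz}+e^{-Lz})\},\qquad e^{\pm Lz_m}\varphi(x)=e^{L^2/2}\varphi(x\mp Lv_m).$$
Integrate over the face, on which any translate of $\varphi$ has integral at most $\kappa^{-|J|}$.

(ii) By (3) we may discard sets containing a $j$ with $|a_j|>L$. Let $N_J$ consist of the points $x+\Sigma\theta$, where $x$ lies in the face of $J$, $0<\theta_j<L^{-2}$ on $J$, and $\theta=0$ off $J$.

Here $x$ is the $\|\cdot\|_\Sigma$-projection of $x+\Sigma\theta$ onto the orthant. So the point determines $\theta$, hence $J$, and the sets $N_J$ are disjoint. They lie in the event displayed above. A change of variables gives
$$\mathbb P(Y\in N_J)=\det(\Sigma_J)\,\mu_J\int_{(0,L^{-2})^J}e^{-\theta^\top a_J-\theta^\top\Sigma_J\theta/2}\,d\theta\ge cL^{-2|J|}\det(\Sigma_J)\,\mu_J.\qquad∎$$

Put $\ell_{ij}=\min(1,\|s_i-s_j\|/h)$. Call $w\in\mathbb R^I$ *smooth* if, on each side separately, it is the restriction to $S$ of a function on $U$ satisfying $h^{|\alpha|}\partial^\alpha w=\tilde O(1)$ for $|\alpha|\le2$.

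**Lemma 7 (Interpolation).** *Let $Y$ and $a$ be as in Section 6.1.*

*(i) $\sup_y\|k_y\|_\Sigma=\tilde O(1)$.*

*(ii) $\det\Sigma_J\ge c\prod\ell_{ij}^2$, the product being over unordered pairs in $J$.*

*(iii) Suppose $\ell_{ij}\ge1/L$ for distinct $i,j\in J$. Every smooth $w$ can be written as $v+\tilde w$, where $\|v\|_\Sigma+\|\tilde w\|_\infty=\tilde O(1)$, and $\tilde w_l=\tilde O(\ell_{jl}^2)$ whenever $j\in J$ and $e_l=e_j$.*

*(iv) $\mu_J$ is negligible if $J$ contains $i\in I^+$ and $j\in I^-$ with $\ell_{ij}\le1/L$.*

**Proof.** We first show that, for $g\in L^2(\mathbb R^d)$,
$$\big\|[(K*g)(\cdot/h)]\big\|_\Sigma\le C\|g\|_2.\tag{4}$$
Let
$$G(y)=h^{-d/2}g(y/h)1_U(y)/p(y)-\beta\,1\{\delta_0/2<|\varrho(y)|<\delta_0\},$$
with $\beta$ chosen so that $\mathbb EG(X)=0$. Then $\mathbb EG(X)^2\le C\|g\|_2^2$. By Cauchy–Schwarz, the vector $\operatorname{Cov}(h^{-d/2}k_X,G(X))$ has norm at most $C\|g\|_2$. By the decay of $K$, it differs from the vector in (4) by a negligible multiple of $\|g\|_2$. This proves (4).

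(i) Let $\hat g$ be the indicator of the ball of radius $R$. Then $K-K*g$ is uniformly negligible and $\|g\|_2=\tilde O(1)$. Apply (4) to translates of $g$.

(ii) Choose a real Schwartz function $\phi$ with $\phi(0)=1$ whose Fourier transform is supported where $|\hat K|\ge1/2$. For any polynomial $Q$ we have $Q\phi=K*g$ with $\|g\|_2\le2\|Q\phi\|_2$. Put $z_i=x_i/h$, so that $\|z_i-z_j\|\ge\ell_{ij}/2$. We may assume these distances are positive. For $l\notin J$, the function
$$\phi(z-z_l)\prod_{j\in J}\frac{(z-z_j)\cdot(z_l-z_j)}{\|z_l-z_j\|^2}$$
gives, by (4), a vector $v$ with $v_J=0$, $|v_l|=1$ and $\|v\|_\Sigma\le C\prod_j\ell_{jl}^{-1}$. Since $\operatorname{Var}(Y_l\mid Y_J)\ge v_l^2/\|v\|_\Sigma^2$, induction on $|J|$ proves (ii).

(iii) Consider
$$g(z)=\sum_{j\in J}Q_j(z-z_j)\,\phi(z-z_j)\prod_{i\in J\setminus\{j\}}\frac{\|z-z_i\|^2}{\|z_j-z_i\|^2},$$
with $Q_j$ affine. The $j$th term and its gradient vanish at the other points $z_i$. We can therefore choose coefficients of size $\tilde O(1)$ so that $s\mapsto-e_jg((s+e_j\tau rV(s))/h)$ matches the value and gradient of $w$ at $s_j$, on the side of $j$. Take $v=[g(\cdot/h)]$, and use (4) and Taylor's theorem.

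(iv) We have $a_i+a_j\ge ct$ and $\operatorname{Var}(Y_i+Y_j)\le C(\ell_{ij}^2+r^2/h^2+\kappa^2)$. If $d\ge2$ then $t\ge1$. If $d=1$ then $\ell_{ij}=0$ and $t\ge1/n$. In both cases the exponent in (3) is at most $-c\min(L^2,nh^{d+2})$. ∎

We now describe the differential operators that will occur. A family of vectors $w_y$ is *local* if its entries are $\tilde O(1)$ and $w_y(i)$ is negligible when $\|s_i-y\|>Rh$. A *block* is an operator
$$h^{-d}\int_{D_h\oplus Rh}\partial_{k_y}^{\,m}\,\mathcal O_y\,dy,\qquad m\ge0,$$
in which $\mathcal O_y$ has one of four forms.

- *Type 0:* $\omega(y)\partial_{k_y}$, with $\omega=\tilde O(1)$.
- *Type 1:* $\partial_{w_y}$, with $w$ local.
- *Type 2:* $\partial_{v_y}\partial_{w_y}$, with $v,w$ local.
- *Cross:* $\sum_{i\in I^+,j\in I^-}\omega_y(i,j)\partial_i\partial_j$, where $\omega_y(i,j)$ is $\tilde O(1)$, and is negligible unless both $s_i$ and $s_j$ are within $Rh$ of $y$.

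In every integral over $y$ below, the part outside $D_h\oplus Rh$ is negligible. Thus
$$T_q=h^{-d}\int\partial_{k_y}^{\,q}\,p(y)\,dy$$
is a block of type 0. If $w$ has entries $\tilde O(1)$, then $\partial_w$ is a block of type 1, with $w_y(i)=w_iK((x_i-y)/h)$.

Put $\pi_h=h^{d-1}$ for $d\ge2$, and $\pi_h=0$ for $d=1$.

**Lemma 8 (Products of Blocks).** *Let $\mathcal B$ be a product of a fixed number of blocks, none of them cross.*

*(a) Let $Y$ be admissible with $\sup_y\|k_y\|_\Sigma\le b$, where $1\le b\le n$, and let $a$ be arbitrary. If the types sum to at most one, then $\mathcal BF=\tilde O(b^C)$. The exponent of $b$ depends only on the order of $\mathcal B$.*

*In (b) and (c), $Y$ and $a$ are as in Section 6.1, and the local families in $\mathcal B$ are smooth.*

*(b) If the types sum to at most two, then $\mathcal BF=\tilde O(1)$.*

*(c) If the types sum to at most one and $\mathcal C$ is a cross block, then $\mathcal C\mathcal BF=\tilde O(\pi_h)$.*

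**Proof.**

**Part 1: Grouping.** Fix the integration variables $y_1,\dots,y_m$, one for each block. Link two of them if they are within $4Rh$, and form the connected groups.

In the group containing the cross block, if there is one, select the cross factor. In every other group select one first-order factor, taking one that is not $\partial_{k_y}$ when possible. Expand the selected factors in coordinates. This gives a sum over sets $J$, with coefficients $\tilde O(1)$, of the unselected factors applied to $\mu_J$. Indices from different groups are more than $2Rh$ apart.

By Lemma 7(iv), we may assume that the two indices of the cross factor satisfy $\ell_{ij}\ge1/L$. If $d=1$, no such pair lies within $2Rh$, and (c) follows in that case.

In (a), all unselected factors are of the form $\partial_{k_y}$. In (b) and (c), at most one smooth factor $\partial_w$ also remains. Lemma 7(iii) then gives
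$$\partial_w\mu_J=\partial_v\mu_J-\sum_{l\notin J}\tilde w_l\,\mu_{J\cup\{l\}}.$$
At most one $j\in J$ has $\ell_{jl}<1/(2L)$. If that $j$ is on the side opposite to $l$, the term is negligible by Lemma 7(iv). In all other cases, Lemma 7(ii) and (iii) give $|\tilde w_l|\le L^C\det\Sigma_{J\cup\{l\}}$.

Remove the factors $\partial_{k_y}$ and $\partial_v$ by Lemma 6(i). In (b) and (c) we may take $b=L^C$, and Lemma 7(ii) gives $\det\Sigma_J\ge L^{-C}$.

In (a), choose $z_0$ with $K(z_0)>0$. The matrix $(k_{x_j-hz_0}(i))_{i,j\in J}$ is diagonal up to negligible entries, with diagonal $\pm K(z_0)$. Its columns have $\Sigma_J$-norm at most $b$. Hadamard's inequality gives $\det\Sigma_J\ge cb^{-2|J|}$.

So the integrand is at most $\tilde O(b^C)$ times a sum of terms $\det(\Sigma_{J'})\mu_{J'}$. A given $J'$ occurs a bounded number of times, and only when each $y$ variable is within $CRh$ of one of its points. These configurations have volume $\tilde O(h^{dm})$, which cancels the normalization of the blocks. Lemma 6(ii) now proves (a) and (b).

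**Part 2: Nearby extremes of opposite sign.** Let $d\ge2$. For (c), Lemma 6(ii) leaves us to bound the probability of the following event $E$: we have $Y\le a+L^{-1}\mathbf 1$, and some $i\in I^+$ and $j\in I^-$ within $2Rh$ of each other satisfy $Y_i\ge a_i-L^{-1}$ and $Y_j\ge a_j-L^{-1}$.

Let $u=\min_ia_i/\Sigma_{ii}^{1/2}$, so $c\le u\le CL$. On each side, $a_i/\Sigma_{ii}^{1/2}$ is $CL$-Lipschitz in $s_i$. It is therefore at most $u+C/L$ on a patch of radius $L^{-2}$. This patch contains at least $L^{-C}h^{1-d}$ points that are $2Rh$-separated. Their covariances equal $-h^dp_h(x_i)p_h(x_j)$ up to negligible terms, so they are negative. Slepian's inequality gives
$$\mathbb P(Y\le a+L^{-1}\mathbf 1)\le\exp\big(-L^{-C}h^{1-d}e^{-u^2/2}\big).\tag{5}$$

Next pass to a subnet of $S$ of mesh $hL^{-2}$. Outside a negligible event, this changes $Y-a$ by $O(1/L)$. The subnet has $\tilde O(h^{1-d})$ points, and $\tilde O(h^{1-d})$ pairs within distance $3Rh$. Because $K\ge0$, covariances between opposite sides are at most $Ch^d$. Apply the Gaussian tail bound to single standardized coordinates and to sums of two. Union bounds then give
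$$1-\Psi(\tau)\le L^Ch^{1-d}e^{-u^2/2},\qquad\mathbb P(E)\le L^Ch^{1-d}e^{-u^2}.\tag{6}$$
By (5), either $\mathbb P(E)$ is negligible or $e^{-u^2/2}=\tilde O(h^{d-1})$. In the latter case (6) gives $\mathbb P(E)=\tilde O(h^{d-1})$. ∎

### 6.3 The Edgeworth Expansion

Let $\zeta=\sigma(k_X-\mathbb Ek_X)$ and $\mathsf Pg=\mathbb Eg(\cdot+\zeta)$. Let $\mathsf Q$ be the corresponding operator for a centered Gaussian vector with the covariance of $\zeta$. Then $\mathbb Ef([W]+x)=\mathsf P^nf(x)$ and $F=\mathsf Q^nf$.

Call a function *$b$-regular* if it equals $x\mapsto\mathbb P(\tilde Y+x\le a)$ for some $\tilde Y$ satisfying the hypotheses of Lemma 8(a). By Lemma 7(i), $\mathsf Q^mf$ is $L^C$-regular for $n/4\le m\le n$. The next lemma finds a Gaussian component in the sample itself.

**Lemma 9 (Splitting).** *Fix $\eta\in(0,1)$. For $n/4\le m\le n$, the function $\mathsf P^mf$ is uniformly within $O(n^{-5})$ of an average of translates of a $\sigma^{-\eta}$-regular function.*

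**Proof.** Put $\epsilon=\sigma^{\eta/(d+3)}$. Take the cells of a cubic lattice of side $\epsilon h$ that lie in $U$, and call their centers $y_\nu$. Since $p\ge\lambda/2$ on $U$, the law of $X$ is a mixture that includes the uniform law on each cell with weight $\lambda(\epsilon h)^d/2$.

Label each observation by its component. Outside a negligible event, each cell has at least $m_0\asymp\epsilon^d/\sigma^2\ge1/\sigma$ uniform observations. Select $m_0$ of them in each cell.

For a selected $X=y_\nu+\epsilon hz$, replace $k_X$ by its Taylor polynomial in $z$ of degree less than $q$. The entrywise error is $O(\epsilon^q)$, and $f$ is $n^C$-Lipschitz. For a large fixed $q$, the total effect is $O(n^{-5})$. The contribution of a cell is now affine in the sum of the vectors $\mathbf m(z)=(z^\alpha)_{1\le|\alpha|<q}\in\mathbb R^N$.

The first partial derivatives of $\mathbf m$, at all points of the open unit cell, span $\mathbb R^N$, because a polynomial with zero gradient is constant. Hence $(z_1,\dots,z_N)\mapsto\sum_l\mathbf m(z_l)$ is a submersion at some point. So the law of the sum over a batch of $N$ observations dominates a multiple of Lebesgue measure on a fixed ball.

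That law therefore has a mixture component of weight $cL^{-N}$ equal to a Gaussian law with covariance $L^{-2}\mathrm{Id}$, centered at the center of the ball and conditioned to the ball. Removing the conditioning has negligible cost in total variation. Outside a negligible event, each cell has at least $m_1\asymp L^{-N}m_0$ such Gaussian batches.

Keep the centered degree-one coordinates of $m_1$ batches in each cell, and condition on everything else. What remains random is
$$\tilde Y=\kappa\xi+\beta\sum_\nu\xi_\nu\cdot h\nabla_yk_{y_\nu},\qquad\beta=\sigma\epsilon\sqrt{m_1}/L\asymp\epsilon^{1+d/2}L^{-1-N/2},$$
with independent standard normal $\xi_\nu\in\mathbb R^d$. Its variances are at most $\kappa^2+C\beta^2\epsilon^{-d}\le C$, so it is admissible.

In the norm associated with $\tilde Y$, each component of $h\nabla_yk_{y_\nu}$ has norm at most $1/\beta$. For $y\in D_h\oplus4Rh$, tensor Lagrange interpolation writes $h\nabla_yk_y$ as a bounded combination of its values at $q^d$ nearby centers, with entrywise error $O(\epsilon^q)$. For large $q$, its norm is therefore $O(1/\beta)$.

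For $y\in D_h\oplus Rh$, integrate this gradient from $y+3RhV(y)$, where $k$ is negligible, to $y$. This bounds the norm of $k_y$ by $CR/\beta\le\sigma^{-\eta}$. For all other $y$, $k_y$ is negligible. ∎

**Lemma 10 (Expansion).** *Let $\Theta=T_3-3h^dT_1T_2+2h^{2d}T_1^3$. There is a polynomial $\Xi$ in $T_1,\dots,T_4$ and $h^d$, with numerical coefficients, such that uniformly on $\mathbb R^I$*
$$\mathsf P^nf=\Big(1+\frac\sigma6\Theta+\sigma^2\Xi\Big)F+O(\sigma^{5/2}).$$

**Proof.** Put $\mathsf D=\mathsf P-\mathsf Q$. Bergström's identity for these commuting operators is
$$\mathsf P^n=\mathsf Q^n+n\mathsf D\mathsf Q^{n-1}+\binom n2\mathsf D^2\mathsf Q^{n-2}+\sum_{m=0}^{n-3}\binom{m+2}2\mathsf D^3\mathsf Q^m\mathsf P^{n-3-m}.\tag{7}$$

On a $b$-regular function with $b\le\sigma^{-1/4}$, expand $\mathsf P$ by Taylor's formula. Expand $\mathsf Q=\exp(\frac12\mathbb E\partial_\zeta^2)$ by Taylor's formula along the heat semigroup. By Lemma 6(i) with $J=\emptyset$, a term or remainder with $q$ factors $\partial_\zeta$ is uniformly $O((Lb\sigma)^q)=O(\sigma^{q/2})$. So $\mathsf D$, $\mathsf D^2$ and $\mathsf D^3$ can be truncated at order $10(d+2)$, with error $O(n^{-5})$.

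We have $\mathbb E\partial_{k_X}^q=h^dT_q$ and $\sigma^2h^d=1/n$. Hence $\mathbb E\partial_\zeta^q$ is $\sigma^{q-2}/n$ times a polynomial in $T_1,\dots,T_q,h^d$. The terms of order at most two cancel in $\mathsf D$, so its truncation has the form
$$n\mathsf D=\frac\sigma6\Theta+\sum_{m\ge2}\sigma^m\Theta_m,$$
with finitely many such polynomials $\Theta_m$. By Lemma 8(a), $\mathsf D^3$ applied to a $b$-regular function is $\tilde O(b^C\sigma^3/n^3)+O(n^{-5})$, with $C$ depending only on $d$. Choose $\eta\le1/4$ with $C\eta\le1/4$.

In each term of the last sum in (7), one of the exponents $m$ and $n-3-m$ is at least $n/4$. Use the regularity of $\mathsf Q^mf$ in the first case and Lemma 9 in the second. The operators $\mathsf P,\mathsf Q$ contract the supremum norm, and the coefficients sum to $\binom n3$. So the last sum contributes $O(\sigma^{5/2})$.

In the other terms, insert the truncation of $\mathsf D$ and apply Lemma 8(a) with $b=L^C$. Replacing $\mathsf Q^{n-1}$ and $\mathsf Q^{n-2}$ by $\mathsf Q^n$ costs $\tilde O(\sigma/n)$. ∎

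### 6.4 Moving the Surfaces

A dot denotes $\partial_\tau$. Since $\sum\Sigma_{ij}\partial_i\partial_j=T_2-h^dT_1^2+\kappa^2\sum\partial_i^2$, the Gaussian heat equation gives
$$\dot F=\mathcal GF,\qquad\mathcal G=\tfrac12\dot T_2-h^dT_1\dot T_1-\partial_{\dot a}.\tag{8}$$

Here $T_1=\partial_{[p_h]}$. The first $\tau$-derivatives of $a$ and $[p_h]$ are $r$ times smooth vectors, because $p_h$ is bounded in $C^3$ and $\nabla^4p_h=O(1/h)$. Their second $\tau$-derivatives have entries $\tilde O(r^2)$.

Direct differentiation shows that $\dot T_q$ is $r/h$ times a block of type 1. We remove the factor $1/h$ by integrating by parts in $y$.

For a family $w_y$ write $w'=V(y)\cdot\nabla_yw$ and $\bar w(i)=e_iw(i)$. Let $w^\pm$ be the part of $w$ supported on $I^\pm$. Define
$$\mathcal Dw=r^{-1}\dot w+\bar w',\qquad\{v,w\}=\partial_{\bar v}\partial_w-\partial_v\partial_{\bar w}=2(\partial_{v^+}\partial_{w^-}-\partial_{v^-}\partial_{w^+}).$$
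With $z=(x_i-y)/h$, we compute
$$\mathcal Dk_y(i)=-\frac{V(s_i)-V(y)}h\cdot\nabla K(z).$$
The fraction is $O(\|z\|+L)$, so $\mathcal Dk$ is smooth and local. Since $V'=0$ on $U$, the operator $\mathcal D$ annihilates the fraction. Hence $\mathcal D^2k$ is smooth and local too.

For $q\ge2$ we have the identity
$$(\partial_k^{q-1}\partial_{\bar k})'=q\,\partial_k^{q-1}\partial_{\bar k'}+(q-1)\,\partial_k^{q-2}\{k,k'\}.$$
Substitute $\dot k=r(\mathcal Dk-\bar k')$ in $\dot T_q$ and integrate by parts. This gives $\dot T_q=rA_q+rB_q$, where
$$A_q=h^{-d}\!\int\partial_k^{q-1}\partial_w\,dy,\quad w=qp\,\mathcal Dk+\operatorname{div}(pV)\,\bar k,\qquad B_q=(q-1)h^{-d}\!\int\partial_k^{q-2}\{k,k'\}\,p\,dy.\tag{9}$$
Thus $A_q$ has type 1, and $hB_q$ is a cross block. Consequently
$$\mathcal G=rA+\tfrac r2B_2,\qquad A=\tfrac12A_2-h^dT_1\dot T_1/r-\partial_{\dot a/r}.$$
Each term of $A$ has total type 1 and involves only smooth families.

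**Lemma 11 (Second Variation).** *At $x=0$,*
$$\partial_\tau(AF)=\tilde O(r),\qquad\partial_\tau(\Theta F)=\tilde O(r),\qquad\partial_\tau(B_2F)=\tilde O(r\pi_h/h^2).$$
*Moreover, $\Psi$ is even, and $\Theta F(0)=0$ when $\tau=0$.*

**Proof.** Take $w$ from (9) with $q=2$. Since $V\in C^2$, the family $\mathcal Dw$ is smooth and local. We have $\partial_{\bar k'}\partial_w+\partial_k\partial_{\bar w'}=(\partial_k\partial_{\bar w})'+\{k',w\}$. A second integration by parts gives
$$r^{-1}\dot A_2=h^{-d}\int\big(\partial_{\mathcal Dk}\partial_w+\partial_k\partial_{\mathcal Dw}+\operatorname{div}(V)\,\partial_k\partial_{\bar w}-\{k',w\}\big)\,dy.$$
This is a sum of blocks of type at most 2 and $1/h$ times a cross block.

Now $\partial_\tau(AF)=\dot AF+rA^2F+\frac r2AB_2F$. By Lemma 8, this is $\tilde O(r+r\pi_h/h)=\tilde O(r)$. The same bound for $\partial_\tau(\Theta F)=\dot\Theta F+\Theta\mathcal GF$ follows from (9) and Lemma 8.

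For the third bound, differentiate directly. The operator $\dot B_2$ is $r/h^2$ times a cross block. By (8), $\mathcal G$ is $r/h$ times a sum of products of total type 1. Apply Lemma 8(c) to $\dot B_2F+B_2\mathcal GF$.

Finally, exchanging the two sides maps $a^\tau$ to $a^{-\tau}$ and $k_y^\tau$ to $-k_y^{-\tau}$. It therefore maps the law of $Y^\tau$ to that of $Y^{-\tau}$, so $\Psi$ is even. At $\tau=0$, the exchange preserves $F$ and reverses every $k_y$. Each term of $\Theta$ has three factors $\partial_{k_y}$, so $\Theta F(0)=0$. ∎

**Proof of Theorems 2 and 3.** Lemma 11 gives $\Theta F(0)=\tilde O(\sigma)$ at $\tau=1$. By (1), Lemma 10 and Lemma 8(a),
$$\mathbb P(H_n\le t)=\Psi(1)+\tilde O(\sigma^2).$$
Also $\Psi'=rAF+\frac r2B_2F$ and $\Psi'(0)=0$. So Lemma 11 gives, for $|\tau|\le1$,
$$\Psi(\tau)-\Psi(0)=\tilde O\big(\sigma^2(1+\pi_h/h^2)\big).\tag{10}$$
This is $\tilde O(\sigma^2)$ for $d\ne2$, and $\tilde O(\sigma^2/h)=\tilde O(1/(nh^3))$ for $d=2$. With (2), both theorems follow for $t\in[t_0,L]$.

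At $t=L$, $1-\Psi(\tau)$ is negligible by a union bound. At $t=t_0$, $\Psi(\tau)$ is negligible by (5) if $d\ge2$. If $d=1$, then $\Psi(0)=O(1/n)$ at $t_0$, and (10) applies. Monotonicity of distribution functions covers all remaining $t$. ∎

**Proof of Proposition 4.** We use Theorem 1 of Chernozhukov, Chetverikov, Kato and Koike (2026). It concerns a sum of independent centered vectors in $\mathbb R^m$, each bounded by $\delta$ in maximum norm, where the coordinates of the sum have unit variance. On every rectangle, the law of the sum differs from the Gaussian law with the same covariance by at most $C\delta\log^{3/2}(em)$.

After standardizing $[W]$, we have $\delta=O(\sigma)$ and $m\le n^C$. With (1), this gives $\mathbb P(H_n\le t)=\Psi(1)+\tilde O(\sigma)$.

Section 6.1 and Lemma 7(ii)–(iv) hold for the present kernel. The families $k$ and $\mathcal Dk$ are smooth and local because $K\in C^3$. Regard $A_2$ as a block of type 2, and $T_1\dot T_1/r$ as a product of two blocks of type 1.

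With this reading, the proofs of Lemma 8(b) and (c) for $A$ and $hB_2$ never use Lemma 7(i). So $\Psi'=\tilde O(r+r\pi_h/h)=\tilde O(\sigma)$. Conclude by (2), treating the extreme values of $t$ as above. ∎

### 6.5 Proof of Theorem 5

The median of $M_h$ lies in $[\max(c,t_0),C\sqrt L]$, by the Gaussian tail bound and (5).

**Proof of (a).**

**Step 1: A cubic perturbation.** Let $p$ be the standard normal density and let $\lambda<p(0)$, so $D_h$ is a sphere. For $0\le l\le3$, choose a smooth radial function $\psi_l$ with integral zero that equals $\varrho^l$ on $\{|\varrho|<3\delta_0\}$. Take these functions supported in a fixed compact set and convergent in $C^3$ as $n\to\infty$.

Write $K_h=h^{-d}K(\cdot/h)$. On $D_h$, the normal derivatives $h^{m-l}\partial_V^m(\psi_l*K_h)$ converge for $0\le m\le2$. The limit is $0$ if $m>l$, and $l!$ if $m=l$. So there are bounded $c_l$ for which
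$$\psi=\psi_3+\sum_{l<3}c_lh^{3-l}\psi_l$$
makes $\psi*K_h$ and its first two normal derivatives vanish on $D_h$. Its third normal derivative tends to $6$ uniformly on $U$, and $\psi=\tilde O(h^3)$ on $D_h\oplus Rh$.

For a small fixed $\theta_0$, the densities $p^\theta=p+\theta\psi$, $0\le\theta\le\theta_0$, satisfy (G). They share the same $D_h$ and the same $\nabla p_h$ on $D_h$. Let $t$ be the median of $M_h$ under $p^{\theta_0}$.

**Step 2: Changing the sampling law.** Keep the thresholds $a^\tau$ of $p^0$, but sample from $p^\theta$. The symmetry in Lemma 11 persists. Lemma 8(b) also still holds, since it uses only the property $a_i\ge ct$ of the thresholds. By Lemma 10, with $\mathsf P^nf$ and $\Xi F$ taken at $\tau=1$,
$$\mathsf P^nf(0)-\Psi(0)=\int_0^1(1-\tau)\Psi''(\tau)\,d\tau+\frac\sigma6\int_0^1\partial_\tau(\Theta F)\,d\tau+\sigma^2\Xi F+O(\sigma^{5/2}).$$

Compute the $\tau$-derivatives directly from (8). The three explicit terms are then $\tilde O(\sigma^2/h^2)$ times products covered by Lemma 8(a) or (b).

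A $\theta$-derivative either replaces $p^\theta$ by $\psi$ in one block, or appends the factor $\frac12\partial_\theta(T_2-h^dT_1^2)$. In both cases the total type is unchanged and we gain a factor $\tilde O(h^3)$. Hence the left side varies by $\tilde O(h\sigma^2)+O(\sigma^{5/2})=o(\sigma^2/L)$ over $0\le\theta\le\theta_0$.

**Step 3: Changing the thresholds.** Under $p^{\theta_0}$, the correct thresholds at $\tau=1$ are $a+w$, where $w_i=\theta_0t^3\sigma^2(1+o(1))$. Those at $\tau=0$ are unchanged. By Lemmas 10 and 8(a),
$$\mathsf P^nf(-w)-\mathsf P^nf(0)=F(-w)-F(0)+O(\sigma^{5/2}).$$
We have $F(0)\to1/2$ and $F(-L\mathbf 1)\to1$. The function $v\mapsto\log F(-v\mathbf 1)$ is concave, because Gaussian measures are log-concave. Since $w\ge c\sigma^2\mathbf 1$, it follows that $F(-w)-F(0)\ge c\sigma^2/L$.

So the values of $\mathbb P(H_n\le t)-\mathbb P(M_h\le t)$ under $p^0$ and $p^{\theta_0}$ differ by at least $c\sigma^2/L$. One of them is at least half this large in absolute value. ∎

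**Proof of (b).** Let $t$ be the median of $M_h$. Then $r/h\to0$ by (H), and $\Psi(\tau)\to1/2$ uniformly by (10). So (5) and (6) imply
$$\log(1/h)\le u^2\le CL,\qquad e^{-u^2/2}\ge L^{-C}h.\tag{11}$$
Write $(K*K)(z)=\gamma(\|z\|)$. A convolution of radially nonincreasing functions is radially nonincreasing. Thus $\gamma\ge0$ and $\gamma'\le0$. Also $\gamma''(0)=-\int(\partial_1K)^2<0$.

**Step 1: The leading term is nonnegative.** By (9), $\frac r2B_2=\sum_{i\in I^+,j\in I^-}\Gamma_{ij}^\tau\partial_i\partial_j$, where
$$\Gamma_{ij}^\tau=\frac r{h^3}\int V(y)\cdot\big(K_i\nabla K_j-K_j\nabla K_i\big)\,p(y)\,dy .$$
Here $K_i$ and $\nabla K_i$ denote $K$ and $\nabla K$ at $(x_i-y)/h$. Only pairs within $2Rh$ matter, and the sums below run over these pairs.

Let $z_{ij}^0$ be the component of $(s_i-s_j)/h$ orthogonal to $V(s_i)$, and put $z_{ij}^\tau=z_{ij}^0+2\tau(r/h)V(s_i)$. Replace $p(y)V(y)$ by $\lambda V(s_i)$, and $(x_i-x_j)/h$ by $z_{ij}^\tau$. Each replacement has size $\tilde O(h)$. Together they change $\Gamma^\tau$ by $\tilde O(r)$ and $\dot\Gamma^\tau$ by $\tilde O(r^2/h)$. Therefore
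$$\Gamma_{ij}^0=\tilde O(r),\qquad\Gamma_{ij}^\tau-\Gamma_{ij}^0=4\lambda\tau\frac{r^2}{h^2}\,\frac{|\gamma'(\|z_{ij}^\tau\|)|}{\|z_{ij}^\tau\|}+\tilde O(r^2/h).$$

Lemma 8(c) gives $\sum\mu_{\{i,j\}}=\tilde O(h)$. With (8), it also gives $\partial_\tau\sum\Gamma_{ij}^0\mu_{\{i,j\}}=\tilde O(r\cdot(r/h)\cdot h)$. Using $\Psi'(0)=0$ and the first bound of Lemma 11, we obtain
$$\Psi'(\tau)=4\lambda\tau\frac{r^2}{h^2}\sum_{i,j}\frac{|\gamma'(\|z_{ij}^\tau\|)|}{\|z_{ij}^\tau\|}\,\mu_{\{i,j\}}+\tilde O(r^2).\tag{12}$$
We will show that this sum is at least $L^{-C}h$.

**Step 2: Choice of pairs.** Choose $z_1$ with $\gamma(z_1)=L^{-2}$. The value $\gamma(R)$ is negligible and $\gamma''$ is bounded. By the mean value theorem, there is an interval $\mathcal W\subset[z_1,R+1]$ of length at least $L^{-C}$ on which $|\gamma'|\ge L^{-C}$.

All derivatives of $\gamma$ are bounded, and $0\le\gamma\le L^{-2}$ on $[z_1,\infty)$. The Landau–Kolmogorov interpolation inequality gives $|\gamma'|+|\gamma''|\le CL^{-3/2}$ on that half-line.

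Take $s_i$ in an arc of length $L^{-2}$ around the point where $u$ is attained, and take $j$ with $\|z_{ij}^\tau\|\in\mathcal W$. Measure arc length $v$ in units of $h$. Consecutive grid points are then between $\Delta=n^{-4}/h$ and $3\Delta$ apart. So there are at least $L^{-C}h^{-1}\Delta^{-2}$ such pairs.

At a given $s$, the standardized thresholds of the two sides differ by $\tilde O(r)$. Hence those at $i$ and $j$ are at most $u+C/L$.

**Step 3: A lower bound for each pair.** Let $Y^\pm(v)$ be the two sides of $[Z]$, as functions of arc length. Let $\Lambda$ consist of $Y_i$, $Y_j$, the slope of $Y^+$ at $v_i$, and the slope of $Y^-$ at $v_j$. By Step 2, its covariance has diagonal entries of order one and off-diagonal entries $O(L^{-3/2})$.

Prescribe $Y_i=a_i$ and $Y_j=a_j$, and prescribe slopes within $\Delta/4$ of those of the thresholds. Since $u^2\le CL$, the density of $\Lambda$ at such a point is at least $ce^{-u^2}$. We claim that, given this value of $\Lambda$, all other constraints hold with probability at least $1/3$.

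Represent the conditioned field as an unconditioned copy plus its regression correction. On $|v-v_i|\le3R$, the copy has $C^2$ norm $O_P(\sqrt{\log R})$, which is $o_P(u)$ by (11) and (H). Since $r/h\to0$, we have in $C^2$ on this interval, uniformly over the pairs,
$$\frac{Y^\pm(v)}{a_i}=\pm\frac{\gamma(|v-v_i|)-\gamma(|v-v_j|)}{\gamma(0)}+o_P(1).$$
On the same interval the thresholds equal $a_i(1+o(1))$ in $C^2$.

Consider the plus side. The displayed profile has second derivative at most $-c$ on a fixed small neighborhood of $v_i$. Elsewhere it is at most $1-c$, so the constraints outside that neighborhood hold with probability tending to one.

Inside the neighborhood, $Y^+-a$ has second derivative at most $-1$ with probability tending to one. Its slope at $v_i$ is at most $\Delta/4$ in absolute value. At every other grid point it is therefore at least $\Delta^2/4$ below its value at $v_i$. This gap exceeds the noise, which is $O_P(\kappa L)$. The minus side is treated in the same way at $v_j$.

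Outside the interval $|v-v_i|\le3R$, covariances with $\Lambda$ are $O(h^2)$, so the regression correction is $o_P(h)$. The constraints there hold with probability at least $F(h\mathbf 1)-o(1)=\frac12-o(1)$. This proves the claim. Integrating over the two slopes gives
$$\mu_{\{i,j\}}\ge c\Delta^2e^{-u^2}.$$

By Step 2 and (11), the sum in (12) is at least $L^{-C}h$. Integrating (12) over $0\le\tau\le1$ gives
$$\Psi(1)-\Psi(0)\ge L^{-C}r^2/h-\tilde O(r^2).$$
Now $r\ge\sigma$, and $1/h$ exceeds every power of $L$. Theorem 2 and (2) complete the proof. ∎
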